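# Optimal Second-Order Variance Reduction of Stochastic Hypergradient Estimation by Arcsine Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergradient measures how an outer-cost responds to a hyperparameter that acts through the solution of an inner-problem. When the inner-problem is stochastic, it is estimated from vector-Jacobian products (VJPs) with sampled Jacobians. Terashita & Hara (2025) spend two VJPs per sample instead of one, and lower the non-decaying term of the error bound by a factor of at most two. This paper determines how much additional VJPs can achieve for estimators that must be accurate at every iteration $m$.

The leading error is the classical efficient variance $V_1/m$, whatever the number $q$ of VJPs per sample. We show that $q$ decides the next term. For $q=1$, its optimal order is $m^{-3/2}$. For $q\ge2$, its optimal value is

$$\frac{V_2}{\pi^2(q-1)}\cdot\frac{\ln^2m}{m^2},$$

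where $V_2$ is an explicit second-order variance, and the constant is sharp. The upper bound is non-asymptotic and dimension-free. It comes from a fixed-point iteration that uses all mixing rates at once, weighted by the arcsine law. The lower bounds hold for all adaptive randomized estimators.

## 1 Introduction

Hyperparameter optimization, meta learning and influence estimation all differentiate a cost through the solution of another problem. For an outer-cost $f$ and an inner mapping $\varphi$, this derivative is the hypergradient

$$\mathrm d_\lambda f(x(\lambda),\lambda)\qquad\text{with}\qquad x(\lambda)=\varphi(x(\lambda),\lambda).$$

Approximate implicit differentiation reduces it to the vector $\mathrm d_xf=(I-A)^{-1}c$, where $A=\partial_x\varphi$ and $c=\partial_xf$. In the stochastic setting, iteration $m$ can only multiply a fresh unbiased sample $\hat A_m$ of $A$ by a few vectors.

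The standard estimator uses one such product per sample (Koh & Liang, 2017; Grazzi et al., 2021). MixedFP-KM (Terashita & Hara, 2025) uses two, and combines the resulting sequences with a mixing rate $\alpha$. Its error bound holds at every iteration but contains a non-decaying term.

Decreasing stepsizes and averaging remove that term and reach the efficient error $V_1/m$ (Polyak & Juditsky, 1992). The smallest additional error we know of in the literature is of order $m^{-3/2}$, with either one or two products per sample. It has therefore been unclear whether the second product gives any advantage over the best use of the first.

We show that it does, and we compute the advantage exactly. Averaging sums the iterates, so it also sums the noise of all $m$ VJPs. We split the summation into two half-order summations and place a fixed-point iteration between them. The signal passes through both halves, whereas the noise of that iteration passes through only one.

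Our contributions are the following:

- We propose ArcFP-KM. With the two VJPs of MixedFP-KM, and under weaker assumptions, its error at every $m$ is $V_1/m+O(m^{-2}\ln^2m)$.
- We prove that no estimator with one VJP per sample improves the order $m^{-3/2}$ at all iterations.
- For every $q\ge2$, we prove that the optimal coefficient of $m^{-2}\ln^2m$ is $V_2/(\pi^2(q-1))$.

## 2 Related Work

Stochastic Neumann-series estimators are used in influence estimation (Koh & Liang, 2017) and bilevel optimization (Ji et al., 2021). Grazzi et al. (2021) obtained an $O(1/m)$ error with the stochastic Krasnosel'skiĭ-Mann (KM) iteration, and Arbel & Mairal (2022) studied warm starts. Terashita & Hara (2025) and Bohne et al. (2026) spend additional products per sample to improve a single estimate, by mixing and by antithetic pairing respectively.

The sharpest error bounds come from stochastic approximation. The term $V_1/m$ is due to Ruppert (1988) and Polyak & Juditsky (1992). Durmus et al. (2022) obtained a remainder of order $m^{-3/4}$ in root mean square for averaged linear iterations. Li et al. (2022) obtained leading constant one and an additional squared error of order $m^{-3/2}$ with two evaluations per sample. Mou et al. (2022) have faster-decaying remainders for fixed-point problems, but lose a constant factor in the leading term.

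Our technique borrows from differentially private continual counting (Dwork et al., 2010). The square-root factorization of prefix sums, its cost $(\ln m)/\pi$, and matching bounds through singular values are known there and in matrix analysis (Mathias, 1993; Fichtenberger et al., 2023; Henzinger et al., 2023). Dvijotham et al. (2024) implement such factorizations with few exponential averages. What we add is the reduction, in both directions, between this factorization problem and estimation from noisy matrix-vector products, together with the dependence on $q$.

## 3 Hypergradient and Stochastic Approximate Implicit Differentiation

This section fixes the setting, recalls the bound to be improved, and defines the quantity we minimize.

### 3.1 Hypergradient and Its Linear System

As in Terashita & Hara (2025), the inner solution $x(\lambda)\in\mathbb R^{d_x}$ and the vector $c$ are given, and Jacobians are written in transposed form. Thus

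$$\mathrm d_\lambda f=\partial_\lambda\varphi\cdot\mathrm d_xf+\partial_\lambda f,\qquad \mathrm d_xf=Gc,\qquad G=(I-A)^{-1}.$$

**Assumption 1.** *The functions $\varphi$ and $f$ are differentiable, $\|A\|\le\rho<1$, and $\|c\|\le L_f$.*

We write $\kappa=1/(1-\rho)$.

### 3.2 Stochastic Estimators

**Assumption 2.** *The samples $\hat A_0,\hat A_1,\dots$ are independent copies of a matrix $\hat A$ with $\mathbb E[\hat A]=A$ and $\mathbb E\|\hat Ax\|^2\le\|x\|^2$ for all $x$.*

Terashita & Hara (2025) assume more, namely $\|\hat A\|\le\hat\rho<1$ for every sample. Their Theorem 4.5 states that MixedFP-KM with stepsize $\eta$ and mixing rate $\alpha$ satisfies, for every $m$,

$$\mathbb E\|v_m-\mathrm d_xf\|^2\le\frac{1+\alpha_\eta}{(1+\sqrt{\alpha_\eta})^2}\,\sigma_\eta+O(\max\{\rho_\eta,\alpha_\eta\}^m).\tag{1}$$

Here $\alpha_\eta=(1-\eta+\eta\alpha)^2$, $\rho_\eta=(1-\eta+\eta\hat\rho)^2$, and their constant satisfies $\sigma_\eta\ge\eta\hat\rho^2\kappa^3L_f^2$. The factor in front of $\sigma_\eta$ is at least $1/2$.

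We compare all methods that use the same kind of access.

**Definition 1.** *A $q$-VJP estimator knows $c$, $\rho$ and $d_x$. At iteration $m$ it adaptively chooses up to $q$ vectors $x$, observes $\hat A_mx$, and outputs $v_{m+1}$. It may be randomized, and its computation and memory are unrestricted.*

Let $\Delta,\Delta'$ be independent copies of $\hat A-A$. Define

$$V_1=\mathbb E\|G\Delta Gc\|^2,\qquad V_2=\mathbb E\|G\Delta'G\Delta Gc\|^2.$$

They satisfy $V_1\le2\kappa^3L_f^2$ and $V_2\le4\kappa^4L_f^2$ (Appendix A.1). Since $V_1/m$ is the classical efficiency bound, we measure an estimator by its *excess error*

$$\mathcal E_m=\mathbb E\|v_m-\mathrm d_xf\|^2-\frac{V_1}m .$$

## 4 Optimal Variance Reduction of Stochastic Approximate Implicit Differentiation

Section 4.1 presents the method with two VJPs. Section 4.2 extends it to any $q\ge2$ and bounds its error. Section 4.3 gives the matching lower bounds. All proofs are in the appendix.

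### 4.1 Arcsine-Mixed Fixed-Point Iteration (ArcFP-KM)

MixedFP weights a term that is $k$ iterations old by $\alpha^k$. We average this weight over the arcsine distribution of $\alpha$:

$$a_k=\int_0^1\frac{\alpha^k\,d\alpha}{\pi\sqrt{\alpha(1-\alpha)}}=4^{-k}\binom{2k}k .$$

The generating function is $(1-z)^{-1/2}$. Convolving twice with $(a_k)$ is therefore ordinary summation, while $\sum_{k<m}a_k^2$ grows only like $(\ln m)/\pi$.

Fix $\eta\in(0,1/16]$ and let $\beta_m=4\kappa/(m+16\kappa)$. Starting from $w_0=u_0=0$, ArcFP-KM performs, for $m=0,1,\dots$,

$$\left|\begin{aligned}
r_m&=\hat A_mw_m+c-w_m\\
w_{m+1}&=w_m+\beta_mr_m\\
u_{m+1}&=(1-\eta)u_m+\eta\hat A_mu_m+\textstyle\sum_{s=0}^m a_{m-s}(\eta-\beta_s)r_s
\end{aligned}\right.\tag{2}$$

and reports

$$v_m=\frac1m\sum_{t=1}^m\left(w_t+a_{m-t}u_t\right).\tag{3}$$

The only VJPs are $\hat A_mw_m$ and $\hat A_mu_m$.

**Remark 1.** *The sequence $w_m$ is the KM iteration with decreasing stepsizes. Up to the noise of its own VJP, $u_m$ is the half-order sum of the gap between a fixed-stepsize iteration and $w_m$. The variance of that noise grows like $(\ln m)/\pi$, and the second half-order sum in (3) contributes the same factor again. This is the origin of the term $\ln^2m/\pi^2$ below.*

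### 4.2 Error Bound for Any Number of VJPs

For general $q\ge2$, we run $q-1$ auxiliary sequences with nearly orthogonal weights. Define

$$(1-z)^{-1/2-i\omega}=\sum_{k\ge0}b_k^\omega z^k,\qquad \mathcal W=\Big\{\tfrac{\eta}{q-1}\big(j-\tfrac q2\big):j=1,\dots,q-1\Big\}.$$

Let $a^1,\dots,a^{q-1}$ be the following real sequences:

- $\sqrt{2/(q-1)}\,\mathrm{Re}\,b^\omega$ and $\sqrt{2/(q-1)}\,\mathrm{Im}\,b^\omega$ for each positive $\omega\in\mathcal W$;
- $b^0/\sqrt{q-1}$ if $0\in\mathcal W$.

Each $u^j$ follows (2) with $a^j$ in place of $a$, and the output is

$$v_m=\frac1m\sum_{t=1}^m\Big(w_t+\sum_{j=1}^{q-1}a^j_{m-t}u_t^j\Big).\tag{4}$$

For $q=2$, this is (3).

**Theorem 4.1** (ArcFP-KM). *Let Assumptions 1 and 2 hold, $q\ge2$ and $\eta\in(0,1/16]$. Then for every $m\ge1$,*

$$\mathbb E\|v_m-\mathrm d_xf\|^2\le\frac{V_1}m+\frac1{m^2}\left(\frac{\ell}{\pi}\sqrt{\frac{V_2}{q-1}}+C_q\,\kappa^2L_f\,\Lambda\right)^2,$$

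*where $C_q$ depends only on $q$, and*

$$\ell=\ln(em),\qquad \Lambda=\sqrt\eta\,\ell+\eta^{-1}\sqrt{\ell\ln(e\kappa)} .$$

*Moreover, $v_m\to\mathrm d_xf$ almost surely.*

With $q=2$ and $\eta=1/16$, the theorem gives

$$\mathbb E\|v_m-\mathrm d_xf\|^2\le\frac{V_1}m+C\,\frac{\kappa^4L_f^2\ln^2(e\kappa m)}{m^2}$$

for an absolute constant $C$. Unlike (1), this bound has no non-decaying term and does not involve $1/(1-\hat\rho)$. Table 1 compares it with earlier bounds.

| Method | VJPs | Bound on $\mathbb E\Vert v_m-\mathrm d_xf\Vert^2$ |
|---|:-:|---|
| KM, fixed stepsize | 1 | $\sigma_\eta+O(\rho_\eta^m)$ |
| MixedFP-KM | 2 | (1), whose constant term is at least $\sigma_\eta/2$ |
| KM, decreasing stepsize | 1 | $O(1/m)$ |
| Averaged KM | 1 | $V_1/m+O(m^{-3/2})$ |
| **ArcFP-KM** | $q\ge2$ | $\frac{V_1}m+\Big(\frac{V_2}{\pi^2(q-1)}+O(\sqrt\eta)+o(1)\Big)\frac{\ln^2m}{m^2}$ |

Table 1: Error bounds that hold at every iteration.

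As written, (2) and (4) store the whole history. A few mixing rates can replace it.

**Proposition 4.2.** *Given any cap $\bar M\ge2$, ArcFP-KM can be implemented with $O(\ln^2\bar M)$ stored vectors and $O(d_x\ln^2\bar M)$ additional operations per iteration. The bound of Theorem 4.1 then holds for all $m\le\bar M$, with a larger $C_q$.*

### 4.3 Optimality

We first record the performance of averaging. This is in essence known, and Appendix B gives a proof under our assumptions.

**Proposition 4.3** (Averaged KM). *Under Assumptions 1 and 2, a $1$-VJP estimator achieves $\mathcal E_m\le C_\rho L_f^2m^{-3/2}$ for all $m\ge1$, where $C_\rho$ depends only on $\rho$.*

The next theorem holds even under the stronger assumptions of Terashita & Hara (2025).

**Theorem 4.4** (Lower bounds). *Fix $q\ge1$, $\rho\in(0,1)$ and $L_f>0$. For every sufficiently large $M$ and every $q$-VJP estimator, there are an iteration $m\in[M,2M]$ and a problem with*

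$$\|\hat A\|\le\rho,\qquad \|c\|=L_f,\qquad V_2=(1+o(1))(\rho/6)^4L_f^2,$$

*such that*

$$\mathcal E_m\ge\begin{cases}c_0V_2\,m^{-3/2}&\text{if }q=1,\\[1mm](1-o(1))\dfrac{V_2}{\pi^2(q-1)}\,\dfrac{\ln^2m}{m^2}&\text{if }q\ge2.\end{cases}$$

*Here $c_0>0$ is absolute, and $o(1)\to0$ as $M\to\infty$, uniformly over estimators.*

**Corollary 4.5.** *Fix $\rho\in(0,1)$ and $L_f>0$. Take suprema over all problems, in all dimensions, that satisfy Assumptions 1 and 2, and take infima over $q$-VJP estimators. For $q=1$,*

$$0<\inf\ \limsup_{m\to\infty}\ \sup\ m^{3/2}\mathcal E_m<\infty .$$

*For $q\ge2$,*

$$\inf\ \limsup_{m\to\infty}\ \sup\left[\frac{m^2}{\ln^2m}\,\mathcal E_m-\frac{V_2}{\pi^2(q-1)}\right]=0 .$$

The upper bounds follow from Proposition 4.3 and from Theorem 4.1 with $\eta$ arbitrarily small. The lower bounds follow from Theorem 4.4. Thus the second VJP changes the exponent of the excess error, and each further VJP changes only its constant.

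## 5 Conclusion

We determined the optimal excess error of stochastic hypergradient estimation for every fixed number of VJPs per sample. With the two VJPs of MixedFP-KM, arcsine mixing removes the non-decaying term, attains the efficient variance, and approaches the optimal second-order constant as $\eta\to0$.

The lower bounds concern guarantees that hold at every iteration, as (1) does. They do not apply to a method tuned to one prescribed stopping time, and their instances are high-dimensional and nonsymmetric. We have not optimized $C_q$ or run experiments. It remains open whether a constant number of stored vectors suffices for the optimal rate.

# A Theoretical Analysis of ArcFP-KM

We collect estimates for the weights and for $w_t$, derive a closed form of the error, and then bound its terms.

## A.1 Notation and Basic Estimates

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $q$. We write $L=L_f$, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $(a*x)_t=\sum_{s=0}^ta_{t-s}x_s$. Set

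$$v^*=Gc,\quad H=I-A,\quad \Delta_t=\hat A_t-A,\quad P=I-\eta H,\quad \tau=\kappa/\eta .$$

Then $\|G\|\le\kappa$ and $\|P\|\le1-1/\tau$.

The formula $\|x\|_H^2=\mathrm{Re}\langle x,Hx\rangle$ defines a Hilbert norm on real or complex vectors, and

$$\|x\|^2/\kappa\le\|x\|_H^2\le2\|x\|^2,\qquad \|Gx\|_H^2\le\kappa\|x\|^2.\tag{5}$$

Expanding the square and using Assumption 2 gives

$$\|Hx\|^2+\mathbb E\|\Delta x\|^2=\mathbb E\|(I-\hat A)x\|^2\le2\|x\|_H^2 .\tag{6}$$

In particular, $\mathbb E\|\Delta v^*\|^2\le2\kappa L^2$, $V_1\le2\kappa^3L^2$ and $V_2\le4\kappa^4L^2$. Since $\eta\le1/2$, (6) also gives

$$\|Px\|^2\le\|x\|^2-\eta\|x\|_H^2 .\tag{7}$$

Finally, if $F$ is a polynomial in $H$, then

$$\|Fv^*\|_H^2=\langle Fv^*,Fc\rangle\le\|F\|^2\kappa L^2.\tag{8}$$

## A.2 The Mixing Weights

**Lemma A.1.** *Let $p=q-1$.*

*(i) $\sum_j(a^j*a^j)_t=1$ for all $t\ge0$.*

*(ii) $|a_k^j|\lesssim(k+1)^{-1/2}$, and $\big|\sum_ka_k^jz^k\big|\lesssim|1-z|^{-1/2}$ for $|z|<1$.*

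*(iii) $\displaystyle\Omega_m:=\Big(\sum_{k,k'<m}\big(\sum_ja_k^ja_{k'}^j\big)^2\Big)^{1/2}\le\frac{\ell}{\pi\sqrt p}+O(\eta\ell+\eta^{-1})$.*

*Proof.* The set $\mathcal W$ is symmetric and $b_k^{-\omega}=\overline{b_k^\omega}$. Hence

$$\sum_ja_k^ja_{k'}^j=\frac1p\sum_{\omega\in\mathcal W}b_k^\omega b_{k'}^{-\omega}.\tag{9}$$

The generating functions of $b^\omega$ and $b^{-\omega}$ multiply to $(1-z)^{-1}$, which proves (i).

Uniformly for $|\omega|\le1$ and $k\ge1$, Stirling's formula and the reflection formula give

$$b_k^\omega=\frac{k^{-1/2+i\omega}}{\Gamma(\frac12+i\omega)}\big(1+O(1/k)\big),\qquad |\Gamma(\tfrac12+i\omega)|^2=\frac\pi{\cosh\pi\omega}.$$

Together with $|(1-z)^{-i\omega}|\le e^{\pi|\omega|/2}$, this proves (ii).

By (9), $p\,\Omega_m$ is the Frobenius norm of the $p\times p$ matrix with entries $\sum_{k<m}b_k^\omega\overline{b_k^{\omega'}}$. Its diagonal entries are $\pi^{-1}\cosh(\pi\omega)\ln m+O(1)$, where $|\omega|\le\eta$. Comparison with an integral gives $\sum_{1\le k<m}k^{-1+i\nu}=O(1/|\nu|)$ for $0<|\nu|\le1$. The off-diagonal entries are therefore $O(1/\eta)$, and (iii) follows. ∎

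## A.3 The Decreasing-Stepsize Sequence

Let $e_t=w_t-v^*$ and $s_t=\mathbb E\|e_t\|_H^2$.

**Lemma A.2.** *For all $m\ge1$ and $t\ge0$,*

$$\sum_{i<m}s_i\lesssim\kappa^2L^2\ell,\qquad \sum_{k=0}^t\sqrt{\frac{s_{t-k}}{k+1}}\lesssim\kappa L\sqrt{\ln(e\kappa)} .$$

*Proof.* Put $\epsilon_t=\mathbb E\|e_t\|^2$ and $n_t=t+16\kappa$. Since $r_t=\Delta_tv^*-(I-\hat A_t)e_t$, (6) gives $\mathbb E\|r_t\|^2\le4\kappa L^2+4s_t$. Because $\beta_t\le1/4$,

$$\epsilon_{t+1}=\epsilon_t-2\beta_ts_t+\beta_t^2\,\mathbb E\|r_t\|^2\le\epsilon_t-\beta_ts_t+4\beta_t^2\kappa L^2.\tag{10}$$

By (5), $\epsilon_{t+1}\le(1-4/n_t)\epsilon_t+64\kappa^3L^2/n_t^2$. Induction from $\epsilon_0\le\kappa^2L^2$ gives $\epsilon_t\le32\kappa^3L^2/n_t$.

Rearranging (10) gives

$$s_i\le\frac{n_i}{4\kappa}(\epsilon_i-\epsilon_{i+1})+\frac{16\kappa^2L^2}{n_i}.$$

Multiply by $n_i^\theta$ with $\theta\in\{0,1/2\}$ and sum by parts:

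$$\sum_{i\le t}n_i^\theta s_i\lesssim\kappa^2L^2\Big(n_0^\theta+\sum_{i\le t}n_i^{\theta-1}\Big).\tag{11}$$

The case $\theta=0$ is the first claim.

For the second claim, split the sum at $J=n_t/(2\kappa)$. If $k<J$, then $s_{t-k}\le2\epsilon_{t-k}\lesssim\kappa^3L^2/n_t$. These terms contribute $O(\sqrt{J\kappa^3L^2/n_t})=O(\kappa L)$.

By Cauchy–Schwarz and (11) with $\theta=1/2$, the square of the remaining sum is at most a constant times

$$\kappa^2L^2\sqrt{n_t}\sum_{J\le k\le t}\frac1{k\sqrt{n_t-k}}\lesssim\kappa^2L^2\ln(e\kappa).$$

The last step treats $k\le n_t/2$ and $k>n_t/2$ separately. ∎

## A.4 Closed-Form Expressions

Define the kernels $K_k^j=\eta\sum_{i=0}^ka_{k-i}^jP^i$. Define also $\zeta_0^j=0$ and $\zeta_{t+1}^j=P\zeta_t^j+\eta\Delta_tu_t^j$. We omit $j$ in statements about a single auxiliary sequence.

**Lemma A.3.** *The output satisfies*

$$m(v_m-v^*)=-\sum_{t=1}^mP^tv^*+\sum_{t<m}(I-P^{m-t})G\Delta_tw_t+\sum_j\sum_{t<m}K_{m-1-t}^j\Delta_tu_t^j .\tag{12}$$

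*Each auxiliary sequence satisfies*

$$u_t=\underbrace{\sum_{s<t}K_{t-1-s}\Delta_sv^*}_{u_t^{(0)}}+\underbrace{\sum_{s<t}K_{t-1-s}\Delta_se_s}_{u_t^{(1)}}-\underbrace{\eta^{-1}K_tv^*}_{u_t^{(2)}}-\underbrace{(a*e)_t}_{u_t^{(3)}}+\zeta_t .\tag{13}$$

*Proof.* Let $y_0=0$ and $y_{t+1}=Py_t+\eta c+\eta\Delta_tw_t$. Then

$$y_t-v^*=-P^tv^*+\eta\sum_{s<t}P^{t-1-s}\Delta_sw_s .\tag{14}$$

Since $r_t=c-Hw_t+\Delta_tw_t$, we have

$$y_{t+1}-w_{t+1}=P(y_t-w_t)+(\eta-\beta_t)r_t .$$

Convolving with $a$ and comparing with (2) gives $u=a*(y-w)+\zeta$. Inserting (14) proves (13).

By (4) and Lemma A.1(i),

$$mv_m=\sum_{t=1}^my_t+\sum_j(a^j*\zeta^j)_m .$$

Now insert (14) and use $\eta\sum_{k<n}P^k=(I-P^n)G$ to obtain (12). ∎

## A.5 Bounding the Kernels

**Lemma A.4.** *Let $D_k=K_k-a_kG$. For every vector $x$,*

$$\|K_k\|\lesssim\frac\kappa{\sqrt{k+\tau}},\qquad\sum_{k<m}\|K_kx\|_H^2\lesssim\kappa\ell\|x\|^2,\qquad\sum_{k\ge0}\|D_kx\|_H^2\lesssim\kappa\ln(e\tau)\|x\|^2 .$$

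*Proof.* For $k\le\tau$, Lemma A.1(ii) gives $\|K_k\|\lesssim\eta\sqrt\tau=\kappa/\sqrt\tau$. For $k>\tau$, splitting the defining sum at $i=k/2$ gives

$$\|K_k\|\lesssim\eta\tau k^{-1/2}+\eta\sqrt k\,e^{-k/(2\tau)}\lesssim\kappa k^{-1/2}.$$

This proves the first bound.

For $|z|\le1$, let $g(z)=\eta(I-zP)^{-1}$ and $y=g(z)x$. Then $\|y\|\le\kappa\|x\|$. Also $y=zPy+\eta x$, so $\|y\|-\|Py\|\le\eta\|x\|$. By (7),

$$\eta\|y\|_H^2\le\|y\|^2-\|Py\|^2\le2\eta\kappa\|x\|^2 .$$

Thus $\|g(z)x\|_H^2\le2\kappa\|x\|^2$. The vectors $K_kx$ with $k<m$ are the first Taylor coefficients of $(\sum_{k<m}a_kz^k)\,g(z)x$. Parseval's identity gives the second bound.

Finally, $g(1)=G$ and $g(z)-G=(z-1)g(z)PG/\eta$. Hence

$$\|(g(z)-G)x\|_H\le\sqrt{2\kappa}\,\min\{2,\tau|1-z|\}\,\|x\| .$$

The vectors $D_kx$ are the coefficients of the bounded analytic function $(\sum_ka_kz^k)(g(z)-G)x$. By Parseval's identity and Lemma A.1(ii),

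$$\sum_k\|D_kx\|_H^2\lesssim\kappa\|x\|^2\int_0^\pi\frac{\min\{1,\tau\vartheta\}^2}{\vartheta}\,d\vartheta\lesssim\kappa\ln(e\tau)\|x\|^2 .\qquad∎$$

## A.6 Bounding the Remainder

Define

$$\bar\psi_m=\frac1m\sum_{t<m}G\Delta_tv^*,\qquad R_m=v_m-v^*-\bar\psi_m .$$

Note that $\mathbb E\|\bar\psi_m\|^2=V_1/m$.

**Lemma A.5.** $\displaystyle m\|R_m\|_{L^2}\le\frac\ell\pi\sqrt{\frac{V_2}{q-1}}+O(\kappa^2L\Lambda)$.

*Proof.* We bound the terms of (12).

(Terms without auxiliary sequences) After subtracting $m\bar\psi_m$, the first two sums of (12) become

$$-\sum_{t=1}^mP^tv^*-\sum_{t<m}P^{m-t}G\Delta_tv^*+\sum_{t<m}(I-P^{m-t})G\Delta_te_t .$$

The first sum has norm at most $\tau\kappa L$. The other two are sums of martingale differences. Their squared $L^2$ norms are at most $\tau V_1$ and $8\kappa^2\sum_{t<m}s_t$. By Lemma A.2, all three sums are $O(\kappa^2L\Lambda)$ in $L^2$.

(The main term) Replace $u^j$ by its part $u^{(0)}$ in the last sum of (12). This gives

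$$\sum_{s<t<m}\ \sum_jK_{m-1-t}^j\Delta_tK_{t-1-s}^j\Delta_sv^* .$$

Terms with different pairs $(s,t)$ are orthogonal in $L^2$. The squared norm is therefore at most

$$\sum_{k,k'<m}\mathbb E\Big\|\sum_jK_k^j\Delta'K_{k'}^j\Delta v^*\Big\|^2 .$$

Write

$$K_k\Delta'K_{k'}=a_ka_{k'}G\Delta'G+a_kG\Delta'D_{k'}+D_k\Delta'K_{k'},$$

and apply Minkowski's inequality to the sum over $(k,k')$ and the expectation together. The first part, summed over $j$, contributes exactly $\Omega_m\sqrt{V_2}$. By (5), (6) and Lemma A.4, each other part contributes $O(\kappa^2L\sqrt{\ell\ln(e\tau)})$.

We have $\ln(e\tau)\le\eta^{-1}\ln(e\kappa)$ and $\sqrt{V_2}\le2\kappa^2L$. Lemma A.1(iii) now shows that the main term obeys the claimed bound.

(The other parts of $u$) Let $h_t=1/(m-t+2\tau)$, so that $\sum_{t<m}h_t\le\ell$ and $h_t\le1/\tau$. Define

$$\mathcal N(x)^2=\sum_{t<m}h_t\,\mathbb E\|x_t\|_H^2 .$$

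If each $x_t$ depends only on $\hat A_0,\dots,\hat A_{t-1}$, then orthogonality, (6) and Lemma A.4 give

$$\Big\|\sum_{t<m}K_{m-1-t}\Delta_tx_t\Big\|_{L^2}\lesssim\kappa\,\mathcal N(x).$$

It remains to prove $\mathcal N(u-u^{(0)})\lesssim\kappa L\Lambda$.

By orthogonality, (6) and Lemmas A.2 and A.4,

$$\mathcal N(u^{(0)})^2\lesssim\kappa^2L^2\ell^2,\qquad \mathcal N(u^{(1)})^2\lesssim\frac{\kappa\ell}\tau\sum_{i<m}s_i\lesssim\eta\kappa^2L^2\ell^2 .$$

Next, use (8) and Lemma A.4 for $u^{(2)}$, and the triangle inequality and Lemma A.2 for $u^{(3)}$:

$$\mathcal N(u^{(2)})^2\lesssim\kappa^2L^2\ell/\eta,\qquad \mathcal N(u^{(3)})^2\lesssim\kappa^2L^2\ell\ln(e\kappa).$$

For $\zeta$, (5)–(7) give

$$\mathbb E\|\zeta_{t+1}\|^2\le\Big(1-\frac1{2\tau}\Big)\mathbb E\|\zeta_t\|^2-\frac\eta2\,\mathbb E\|\zeta_t\|_H^2+2\eta^2\,\mathbb E\|u_t\|_H^2 .$$

Multiply by $h_t$ and sum. Since $h_t(1-\frac1{2\tau})\le h_{t-1}$, the Euclidean terms telescope, leaving $\mathcal N(\zeta)\le2\sqrt\eta\,\mathcal N(u)$. As $\eta\le1/16$, it follows that

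$$\mathcal N(\zeta)\le4\sqrt\eta\,\mathcal N(u-\zeta)\lesssim\kappa L\Lambda .$$

Together with (13), this completes the proof. ∎

## A.7 Main Convergence Theorem

Cauchy–Schwarz would bound the cross term between $\bar\psi_m$ and $R_m$ only by order $m^{-3/2}\ln m$. We compute it instead, by the differentiation argument familiar from the Cramér–Rao inequality.

**Lemma A.6.** *Suppose an output $v_m$ is affine in each of $\hat A_0,\dots,\hat A_{m-1}$ separately. Let $\bar v(A')$ be its value when all samples equal $A'$, and put $\mathcal B(A')=\bar v(A')-(I-A')^{-1}c$. Then*

$$\mathcal E_m=\mathbb E\|R_m\|^2+\frac2m\,\mathbb E\big\langle\mathcal B'(A)[\Delta],\,G\Delta v^*\big\rangle ,$$

*where $\mathcal B'(A)[\Delta]$ is the derivative at $A$ in the direction $\Delta$.*

*Proof.* By independence and separate affinity, $\mathbb E[v_m\mid\Delta_t]-\mathbb E[v_m]$ is the derivative of $v_m$ in sample $t$, at $(A,\dots,A)$, applied to $\Delta_t$. These partial derivatives sum to $\bar v'(A)$. Hence

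$$\mathbb E\langle v_m-v^*,\bar\psi_m\rangle=\frac1m\,\mathbb E\big\langle\bar v'(A)[\Delta],\,G\Delta v^*\big\rangle .$$

Since $\bar v'(A)[\Delta]=G\Delta v^*+\mathcal B'(A)[\Delta]$, expanding $\mathbb E\|R_m\|^2$ proves the claim. ∎

*Proof of Theorem 4.1.* Both $w_t$ and $u_t^j$ are determined before $\hat A_t$ is drawn, so Lemma A.6 applies. The identity (12) is algebraic. Applied without noise, it gives $\mathcal B(A)=-\frac1m\sum_{t=1}^mP^tGc$ as a function of $A$.

The derivative of $P^tGc$ in the direction $\Delta$ is

$$P^tG\Delta v^*+\eta\sum_{k<t}P^{t-1-k}\Delta P^kv^* .$$

By (6) and (8),

$$m\|\mathcal B'(A)[\Delta]\|_{L^2}\le\tau\sqrt{V_1}+\eta\sqrt{2\kappa}\,L\sum_{t\ge1}t(1-1/\tau)^{t-1}\le2\sqrt2\,\tau\kappa^{3/2}L .$$

Therefore

$$\mathcal E_m\le\mathbb E\|R_m\|^2+\frac{8\kappa^4L^2}{\eta m^2}.$$

Lemma A.5 and $\Lambda\ge1/\eta$ give the stated bound.

Lemma A.5 also shows that $\sum_m\mathbb E\|R_m\|^2<\infty$, so $R_m\to0$ almost surely. The strong law of large numbers gives $\bar\psi_m\to0$ almost surely. ∎

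## A.8 Implementation with Few Mixing Rates

*Proof of Proposition 4.2.* The beta integral gives

$$b_k^\omega=\frac{\cosh\pi\omega}\pi\int_0^1\alpha^{k-1/2+i\omega}(1-\alpha)^{-1/2-i\omega}\,d\alpha .$$

Thus each $a_k^j$ is the $k$-th moment of a signed measure on $[0,1]$ with total variation $O(1)$.

Let $J=\lceil6\log_2\bar M\rceil$. On $[1-2^{-J},1]$, move all mass to $1$. This changes $\alpha^k$ by at most $\bar M^{-5}$ for $k\le\bar M$.

Now consider an interval $[1-2^{-i},1-2^{-i-1}]$ with $0\le i<J$. The disc about its midpoint whose radius is three times its half-length lies in the unit disc. By Cauchy's estimate, $\alpha^k$ is within $O(3^{-J})$ of a polynomial of degree less than $J$ on the interval. Replace the positive and negative parts of the measure there by their $J$-point Gauss rules.

We obtain weights $\tilde a_k^j$ that are sums of $O(J^2)$ geometric sequences and satisfy $|\tilde a_k^j-a_k^j|\lesssim\bar M^{-5}$ for $k\le\bar M$. A convolution with one geometric sequence needs one stored vector and one update per iteration.

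The sequences $w_t$ and $r_t$ do not change. In $L^2$, the map $(1-\gamma)I+\gamma\hat A_t$ with $\gamma\in[0,1]$ is nonexpansive on vectors independent of $\hat A_t$. For $t\le\bar M$, this gives $\|r_t\|_{L^2}\lesssim\bar ML$ and $\|u_t^j\|_{L^2}\lesssim\bar M^3L$. It also shows that the new weights change $u_t^j$, and then $v_m$, by $O(\bar M^{-2}L)$ in $L^2$.

Theorem 4.1 gives $\|v_m-v^*\|_{L^2}\lesssim\kappa^2L\Lambda$. The mean squared error therefore changes by $O(\kappa^2L^2\Lambda/m^2)$, which a larger $C_q$ absorbs. ∎

# B Theoretical Analysis of the Averaged KM Iteration

*Proof of Proposition 4.3.* By scaling, take $L_f=1$, and let constants depend on $\rho$. Run the sequence $w_t$ of (2) with $\beta_t=\frac14(t+1)^{-1/2}$, and output $v_m=\frac1m\sum_{t<m}w_t$.

Inequality (10) and (5) give $\epsilon_{t+1}\le(1-\beta_t/\kappa)\epsilon_t+4\kappa\beta_t^2$. Hence $\epsilon_t=O((t+1)^{-1/2})$.

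Since $e_t=G\Delta_tw_t-Gr_t$ and $r_t=(e_{t+1}-e_t)/\beta_t$,

$$mR_m=\sum_{t<m}G\Delta_te_t-G\sum_{t<m}\frac{e_{t+1}-e_t}{\beta_t}.$$

The first sum is $O(m^{1/4})$ in $L^2$ by orthogonality. The second is $O(m^{1/4})$ by summation by parts. Thus $\mathbb E\|R_m\|^2=O(m^{-3/2})$.

In Lemma A.6, we have $\mathcal B(A)=-\frac1m\sum_{t<m}\prod_{s<t}(I-\beta_sH)\,Gc$. By the product rule, the derivative of the $t$-th summand has $L^2$ norm $O(\sqrt{t+1}\,e^{-\sqrt t/(4\kappa)})$. This is summable, so the cross term is $O(m^{-2})$. ∎

# C Lower Bounds

We reduce the excess error to a geometric quantity on a Gaussian family of problems. We then bound that quantity through the singular values of the summation matrix.

Samples are numbered from $1$ in this appendix. The symbol $o_d(1)$ denotes a term that vanishes as $d\to\infty$ with $M,q,\rho,L$ fixed, uniformly over estimators.

## C.1 A Family of Hard Problems

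Let $\sigma=\rho/6$. On $\mathbb R\times\mathbb R^d\times\mathbb R^d$, set $c=(L,0,0)$ and

$$\hat A_t(x_0,x_1,x_2)=\sigma\big(0,\ x_0(b+\xi_t),\ (B+Z_t)x_1\big).$$

The pair $(b,B)$ specifies the problem, and $(\xi_t,Z_t)$ is the sample noise. This is the Jacobian sample of $\hat\varphi(x,\lambda)=\hat A_t^\top x+\lambda$, with $f=c^\top x$, at $\lambda=0$.

In the *Gaussian model*, all entries of $b,B,\xi_t,Z_t$ are independent $N(0,1/d)$ variables. In the *bounded model*, each of these vectors and matrices is conditioned to have norm at most $3$. Conditioning preserves symmetry, so the noise stays centered, and it ensures $\|\hat A_t\|\le\rho$.

Direct computation gives

$$v^*=L(1,\sigma b,\sigma^2Bb),\qquad G\Delta v^*=L\big(0,\sigma\xi,\sigma^2(Zb+B\xi)\big),\qquad G\Delta'G\Delta v^*=L(0,0,\sigma^2Z'\xi).$$

The Gaussian vector norms converge to $1$ and the matrix norms converge to $2$. The conditioning event for $(b,B)$ and the first $2M$ samples therefore has probability $1-o_d(1)$. In the bounded model,

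$$\mathbb E_{b,B}[V_1]=L^2(\sigma^2+2\sigma^4)+o_d(1),\qquad V_2=L^2\sigma^4+o_d(1),\tag{15}$$

and $V_2$ does not depend on $(b,B)$.

We may project all outputs onto the ball of radius $\kappa L$, since this does not increase the error in the bounded model. The errors then have bounded fourth moments in the Gaussian model. By Cauchy–Schwarz, the average squared errors in the two models differ by $o_d(1)$ up to time $2M$. From now on we work in the Gaussian model.

## C.2 The Posterior Error

Reveal $b+\xi_t$ for free at iteration $t$. The queries then reveal $(B+Z_t)\Pi_t$, where $\Pi_t$ is an adaptively chosen orthogonal projection of rank at most $q$.

Orthonormalize the queries within each iteration. Every query $x$ then returns $Bx$ plus fresh $N(0,I/d)$ noise, and the likelihood factorizes as in Bayesian linear regression. Given the first $t$ iterations and the estimator's random seed:

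- $b$ and $B$ are independent;
- $b$ is Gaussian with mean $\mu_t=\frac1{t+1}\sum_{j=1}^t(b+\xi_j)$ and covariance $I/(d(t+1))$;
- the rows of $B$ are Gaussian with covariance $J_t^{-1}/d$, where $J_t=\sum_{j=0}^t\Pi_j$ and $\Pi_0=I$.

Each increment $\mu_t-\mu_{t-1}$ is independent of the preceding history and has law $N\big(0,\frac{I}{d\,t(t+1)}\big)$.

The posterior mean minimizes the squared error. Writing $Bb=B(b-\mu_t)+B\mu_t$, we obtain

$$\mathbb E\|v_t-v^*\|^2\ge L^2\Big(\frac{\sigma^2+\sigma^4}{t+1}+\sigma^4\,\mathbb E[\mu_t^\top J_t^{-1}\mu_t]\Big).$$

For $0\le j\le t$, put $p_{j,t}=\Pi_jJ_t^{-1}\mu_t$. These vectors sum to $\mu_t$, and so

$$\mu_t^\top J_t^{-1}\mu_t=\sum_{j=0}^t\|p_{j,t}\|^2=\frac{\|\mu_t\|^2}{t+1}+X_t,\qquad X_t=\sum_{j=0}^t\Big\|p_{j,t}-\frac{\mu_t}{t+1}\Big\|^2 .$$

Note that $\mathbb E\|\mu_t\|^2=t/(t+1)$ and $\mathbb E X_t\le1$. With (15), the excess error in the bounded model satisfies

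$$\mathbb E_{b,B}[\mathcal E_t]\ge L^2\sigma^4\,\mathbb EX_t-\frac{4L^2\sigma^2}{t^2}-o_d(1).\tag{16}$$

## C.3 A Factorization Inequality

Let $\chi=1+\max_{M\le t\le2M}t^2\,\mathbb EX_t$.

**Lemma C.1.** *For all integers $1\le r\le W\le M$,*

$$\frac{\ln(r+1)}{\pi\big(1+\frac{W+1}M\big)}\le\sqrt\chi\left(\sqrt{\frac rW}+\sqrt{q-1+\frac{27\chi}M}+3\sqrt{\frac WM}\right)+o_d(1).$$

*Proof.* (Choosing a window) Since $p_{j,2M}$ lies in the range of $\Pi_j$,

$$\sum_{j\le2M}\|(I-\Pi_j)\mu_{2M}\|^2\le(2M+1)^2X_{2M}.$$

There are at least $M/(2W)$ disjoint windows $\mathcal I=\{N+1,\dots,N+W\}$ in $(M,2M]$. For each of them, $\mathbb E\|\mu_{2M}-\mu_N\|^2\le1/M$. Hence some deterministic window satisfies

$$\Gamma:=\sum_{j\in\mathcal I}\mathbb E\|g_j\|^2\le\frac{9W\chi}M,\qquad\text{where } g_j=(I-\Pi_j)\mu_N .\tag{17}$$

Let $Q$ project onto the span of the $W$ increments $\mu_t-\mu_{t-1}$ with $t\in\mathcal I$. This span is uniformly distributed and independent of the first $N$ iterations. Put $\hat\mu=\mu_N/\|\mu_N\|$. Then $\mathbb E\|Q\hat\mu\|^2=o_d(1)$. For $j\le N$, both $\mathbb E\,\mathrm{tr}(Q\Pi_j)$ and $\mathbb E\|Qg_j\|^2$ are also $o_d(1)$.

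(One VJP is already used) The sum of the projections $Q$ and $\hat\mu\hat\mu^\top$ has norm at most $1+\|Q\hat\mu\|$. Taking its trace against $\Pi_j$ gives

$$\mathrm{tr}(Q\Pi_j)\le q(1+\|Q\hat\mu\|)-1+\frac{\|g_j\|^2}{\|\mu_N\|^2}.$$

The last ratio is at most one, and $\|\mu_N\|^2\ge1/3$ with probability $1-o_d(1)$. Therefore

$$\sum_{j=1}^{N+W}\mathbb E\,\mathrm{tr}(Q\Pi_j)\le(q-1)W+3\Gamma+o_d(1).\tag{18}$$

(Factorizing the path) For $t\in\mathcal I$ and $0\le j\le t$, put $\delta_{j,t}=p_{j,t}-\mu_N/(t+1)$. Then

$$\sum_j\|\delta_{j,t}\|^2=X_t+\frac{\|\mu_t-\mu_N\|^2}{t+1}.$$

Thus $F^2=\sum_{t\in\mathcal I}\sum_j\|\delta_{j,t}\|^2$ satisfies $\mathbb EF^2\le W\chi/N^2$.

We have $p_{j,t}=\Pi_j\delta_{j,t}+(\mu_N-g_j)/(t+1)$. Sum over $j$ and apply $Q$:

$$\mu_t-\mu_N=Q\delta_{0,t}+\sum_{j=1}^tQ\Pi_j\delta_{j,t}-\frac1{t+1}\sum_{j=1}^tQg_j .\tag{19}$$

Let $Y$ be the matrix with columns $\mu_t-\mu_N$ for $t\in\mathcal I$. Let $\|\cdot\|_{(r)}$ be the sum of the $r$ largest singular values. This is a norm, and for any matrices $C,C'$ it satisfies

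$$\|C\|_{(r)}\le\sqrt r\,\|C\|_{\rm F},\qquad \|CC'\|_{(r)}\le\|C\|_{\rm F}\|C'\|_{\rm F}.$$

Equation (19) splits $Y$ into three matrices.

- The first has Frobenius norm at most $F$.
- The second is the block row $[Q\Pi_1,\dots,Q\Pi_{N+W}]$ times a matrix of Frobenius norm at most $F$. The expected squared Frobenius norm of the block row is bounded in (18).
- In the third, the indices $j\le N$ contribute $o_d(1)$. The rest is $[Qg_j]_{j\in\mathcal I}$ times a $W\times W$ matrix whose entries are at most $1/N$ in absolute value.

By Cauchy–Schwarz,

$$\mathbb E\|Y\|_{(r)}\le\Big(\sqrt r+\sqrt{(q-1)W+3\Gamma}\Big)\frac{\sqrt{W\chi}}N+\frac{W\sqrt\Gamma}N+o_d(1).\tag{20}$$

(Singular values of the path) The matrix $Y$ is the matrix of increments times the $W\times W$ upper triangular matrix of ones. As $d\to\infty$, the Gram matrix of the increments converges to $\mathrm{diag}\big(\frac1{t(t+1)}\big)_{t\in\mathcal I}$.

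The triangular matrix has the classical singular values (see, e.g., Henzinger et al., 2023)

$$\Big(2\sin\frac{(2k-1)\pi}{4W+2}\Big)^{-1}\ge\frac W{\pi k},\qquad k=1,\dots,W .$$

Consequently,

$$\mathbb E\|Y\|_{(r)}\ge\frac{W\ln(r+1)}{\pi(N+W+1)}-o_d(1).$$

Combine this with (20), multiply by $N/W$, and use (17) and $N\ge M$. ∎

## C.4 Proof of Theorem 4.4

Given $M$, choose $d$ so large that all terms $o_d(1)$ above are at most $M^{-3}$.

For $q=1$, take $r=1$ and $W=\lfloor\sqrt M\rfloor$. Lemma C.1 bounds $\sqrt\chi\,M^{-1/4}+\chi M^{-1/2}$ below by a positive absolute constant. Hence $\chi\ge c_1\sqrt M$ for an absolute $c_1>0$.

For $q\ge2$, take $W=\lfloor M/\ln M\rfloor$ and $r=\lfloor M/\ln^2M\rfloor$. If $\chi\le\ln^2M$, Lemma C.1 gives

$$(1-o(1))\frac{\ln M}\pi\le\sqrt\chi\,\big(\sqrt{q-1}+o(1)\big).$$

It follows that

$$\chi\ge(1-o(1))\frac{\ln^2M}{\pi^2(q-1)},$$

and this holds trivially if $\chi>\ln^2M$.

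Let $m\in[M,2M]$ attain the maximum in the definition of $\chi$. In both cases $\chi\to\infty$ as $M\to\infty$. Then (15) and (16) give

$$\mathbb E_{b,B}[\mathcal E_m]\ge(1-o(1))\,\frac{V_2\,\chi}{m^2}.$$

Some fixed pair $(b,B)$ of the bounded model has excess error at least this average. Substituting the two bounds on $\chi$ proves the theorem. ∎
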